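\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}[theorem]{Standing Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Callable convertible bonds with many holders under liquidity constraints: when is the block price correct?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper tests the assumption, made whenever a convertible bond is priced as a two-player Dynkin game, that the whole issue is converted as one block. We work in the perpetual firm value model of S{\^\i}rbu, Pikovsky and Shreve, with interest rate $r$, dividend yield $\delta$, volatility $\nu$ and an endogenous stock price. The bonds belong to a continuum of holders, and each holder and the firm act at their own Poisson signals. The surrender price is at least the value of the coupon stream, and holders may convert when called. Equilibria exist, and as the signal rate tends to infinity all equilibrium prices converge to the same limit. This limit is the block price if $\nu^2+\delta\geq 2r$. If $\nu^2+\delta<2r$ the holders convert too early, at a threshold which solves a differential equation in the size of the issue. Unless the call comes first, smooth fit then fails and the limit is strictly below the block price throughout the block continuation region.
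\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}\markboth{}{Convertible bonds with many holders}

\section{Introduction}

An issue of convertible bonds is usually spread over many investors, each of whom decides when to give up the coupon in exchange for stock. These decisions interact. Every conversion removes some debt and creates some equity, and so changes the risk of the stock and of the remaining bonds.

Since Ingersoll \cite{Ing} and Brennan and Schwartz \cite{BS}, the standard way round this interaction has been to suppose that all the bonds are converted together. Pricing is then a Dynkin game between the firm and a single holder, and we call its value the \emph{block price}. S{\^\i}rbu et al.\ \cite{SPS} and S{\^\i}rbu and Shreve \cite{SS} solved this game with an endogenous stock price. Liang and Sun \cite{LS} and Hobson et al.\ \cite{HLW} took the stock price as given and, following Dupuis and Wang \cite{DW}, let the players act only at the signals of a Poisson process of rate $\lambda$. In \cite{HLW} the constrained game is solved explicitly, and its value is shown to tend to the unconstrained value as $\lambda\to\infty$. Common and independent signals for two players are compared in \cite{HLW2}.

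Whether block conversion is a harmless assumption is an old question. Emanuel \cite{Em} observed that a monopolist can gain by exercising in stages. For competing holders, Constantinides \cite{Con} showed in his setting that no equilibrium price exceeds the block price and that at least one equals it; see also \cite{CR,SpS}. This does not tell us whether that equilibrium is the one to expect.

Liquidity constraints give a way to decide. We take the perpetual model of \cite{SPS}, divide the issue among a continuum of holders, and give each holder and the firm an independent Poisson signal. We assume that the surrender price is at least the value of the perpetual coupon stream (the bond may also be non-callable) and that holders have priority at a call. Our main result, Theorem \ref{thm:main}, is that as $\lambda\to\infty$ the prices in all equilibria, Markovian or not, have a common limit. Its form is determined by the sign of
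\begin{equation}\label{eq:Delta}
\Delta=2r-\delta-\nu^2,
\end{equation}
where $r$ is the interest rate, $\delta$ the dividend yield and $\nu$ the volatility of the firm value. If $\Delta\leq0$ the limit is the block price. If $\Delta>0$ the holders convert below the block threshold and, unless the firm calls first, the limit is strictly smaller than the block price in the block continuation region. Thus an arbitrarily mild constraint can exclude the price given by the Dynkin game. Both cases occur for ordinary parameters: with $r=0.05$ and $\delta=0.02$, we have $\Delta>0$ for $\nu=0.25$ and $\Delta<0$ for $\nu=0.3$.

The proof has two parts. Let $x^*(g)$ be the block conversion threshold when the bonds represent a fraction $g$ of the diluted firm. At $g=0$ it is the unconstrained threshold of the exogenous model of \cite{HLW}. A larger issue makes the stock more levered, which favours waiting, and makes default more likely, which favours converting. We first show, by an identity containing a perfect square, that the derivative of $x^*$ has the sign of $\Delta$ for every $g\in(0,1)$. So for $\Delta>0$ each conversion encourages further ones. We then resolve the boundary layer, of width $1/\lambda$, in which such a run either starts or dies out. This produces the condition which replaces smooth fit.

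Selection by Brownian shocks and Poisson opportunities is due to Frankel and Pauzner \cite{FP} and Burdzy et al.\ \cite{BFP}, and was applied to debt runs by He and Xiong \cite{HX}. The dominance arguments of \cite{FP,BFP} need incentives which are monotone in the state of the population. Here the population also moves the drift of the firm value, through a dividend which depends on the unknown price, and we use no such monotonicity. Mean field games of stopping are studied in \cite{CDL,Nutz}, and Bertucci \cite{Ber} constructs solutions by a penalisation which corresponds to Poisson signals. Our device of treating the highest and lowest equilibrium prices as viscosity sub- and supersolutions follows the nodal set method of Ma et al.\ \cite{MZZ}. The resulting equation is of elliptic--parabolic type \cite{AL,KP}, with $g$ playing the role of time, and its limit resembles the Hele-Shaw problem of Guillen et al.\ \cite{GKM}. We do not use results from these papers.

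The paper is organised as follows. Section \ref{sec:model} defines equilibrium. Section \ref{sec:block} studies block conversion, and Section \ref{sec:bounds} compares equilibrium prices with threshold prices. Section \ref{sec:asym} locates the conversion region for large $\lambda$, and Section \ref{sec:price} finds the limiting price. Two constructions are deferred to the appendix.

\section{The bond with many holders: problem specification and auxiliary results}\label{sec:model}

\subsection{Specification of the problem}

Fix positive constants $r,c,\delta,\nu$ and $\lambda$, and write
\[
P=c/r,\qquad a(x)=\tfrac12\nu^2x^2,\qquad \varphi(x)=\delta x-c.
\]
At time $t$ the firm is financed by a mass $G_t$ of bonds and a mass $1-G_t$ of shares, with unit prices $B_t$ and $S_t$. A bond pays coupons at rate $c$ and converts into one share. A share pays dividends at rate $\delta S_t$. Both are paid out of the firm value $X_t$, and everything becomes worthless at the default time $\tau_0=\inf\{t:X_t=0\}$.

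When the firm calls, each holder chooses between the surrender price $K$ and a share. All convert if $X\geq K$, and none do otherwise. So a bond and a share are then worth
\[
B^c=X\vee K,\qquad S^c=X-G\pi^c,\qquad\mbox{where }\pi^c=\frac{(K-X)^+}{1-G}.
\]

\begin{assumption}
$P\leq K\leq\infty$. If $K=\infty$ the bond is not callable, and all terms arising from the call are zero.
\end{assumption}

Apart from responding to a call, each agent can act only at the jump times of a private Poisson process of rate $\lambda$. If a holder with a signal converts with probability $q_t$, the law of large numbers suggests $dG_t=-\lambda q_tG_tdt$, and we take this as part of the model. All processes below describe the firm before a call. Let $H(u)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $u<0$, $u=0$ or $u>0$.

\begin{definition}\label{def:eq}
An equilibrium from $(x,g)\in(0,\infty)\times(0,1)$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$, a progressive process $q$, and nonnegative adapted c\`adl\`ag processes $X,G,S,B$, stopped at $\tau_0$, with the following properties.

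(1) $(X_0,G_0)=(x,g)$ and, up to $\tau_0$,
\[
dX=\big(rX-cG-\delta(1-G)S\big)dt+\nu X\,dW,\qquad dG=-\lambda qG\,dt.
\]

(2) $X=(1-G)S+GB$, and $B-S$ is bounded above.

(3) For some martingales $M^S$ and $M^B$, up to $\tau_0$,
\begin{align*}
dS&=\big((r-\delta)S-\lambda(S^c-S)^+\big)dt+dM^S,\\
dB&=\big(rB-c-\lambda(S-B)^++\lambda(B-B^c)^+\big)dt+dM^B.
\end{align*}

(4) $q_t\in H(S_t-B_t)$ for almost every $t<\tau_0$.
\end{definition}

The filtration is arbitrary, so prices may depend on the history and on sunspots. Conditions (3) and (4) say that both securities earn the rate $r$, that a holder with a signal converts when a share is worth more than a bond, and that the firm calls when this raises the share price. The bound in (2) excludes bubbles; see Remark \ref{rem:bubble}.

The conversion premium is $\pi=B-S$. By (2), we have $S=X-G\pi$ and $B=X+(1-G)\pi$. Hence $q\in H(S-X)$ and, for a martingale $M$,
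\begin{equation}\label{eq:dpi}
d\pi=\big(r\pi-c+\delta S-\lambda\pi^-+\lambda(\pi-\pi^c)^+\big)dt+dM .
\end{equation}

\subsection{Some auxiliary results}

\begin{proposition}\label{prop:exist}
For every $\lambda>0$ there is an equilibrium from every $(x,g)$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\begin{lemma}\label{lem:apriori}
The following bounds hold before default in every equilibrium.

(1) $\pi\leq P$, and $S\geq\ell(X)$ for a fixed continuous function $\ell>0$ on $(0,\infty)$.

(2) Given $g'<1$, put $C=\delta/(1-g')$ and $x_1=P\wedge\frac{c}{4C}$. There is $\lambda_0$ such that, for $\lambda\geq\lambda_0$ and on $\{G_t\leq g'\}$,
\[
\pi_t\geq-\frac{CX_t}{\lambda},\qquad\mbox{and}\qquad \pi_t\geq\frac{CX_t}{\lambda+3C}\quad\mbox{if }X_t<x_1 .
\]
\end{lemma}

\begin{proof}
(1) By (\ref{eq:dpi}), $e^{-rs}(\pi_s-P)$ is a submartingale from $t$ until $\pi$ is first nonpositive, which happens at $\tau_0$ at the latest. As $\pi$ is bounded above, this gives $\pi_t\leq P$. So $S\geq(X-P)^+$. Since $e^{(\delta-r)s}S_s$ is a supermartingale, $S_t\geq e^{\delta-r}\E_t(X_{t+1}-P)^+$. Finally, $X$ dominates the solution of $dX'=-(\delta X'+c)ds+\nu X'dW$ started from $X_t$. This solution exceeds $P$ at time $t+1$ with positive probability, which gives $\ell$.

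(2) Put $\rho=r+\lambda$ and
\[
T=\E_t\int_t^{\tau_0}e^{-\rho(s-t)}ds,\qquad I=\E_t\int_t^{\tau_0}e^{-\rho(s-t)}X_s\,ds\leq\frac{X_t}{\lambda}.
\]
After time $t$ we have $\delta S\leq CX$. The drift in (\ref{eq:dpi}) is therefore at most $\rho\pi-c+CX$. Since also $\pi\geq-S$, we get $\pi_t\geq cT-CI$, which gives the first bound.

It\^o's formula for $e^{-\rho s}X_s$, and the Cauchy--Schwarz inequality together with $\E_tX_s^2\leq X_t^2e^{(2r+\nu^2)(s-t)}$, give
\[
X_t\leq(\lambda+C)I+cT,\qquad I^2\leq\frac{TX_t^2}{\lambda-r-\nu^2}.
\]
Take $\lambda$ so large that $\lambda+3C\leq2(\lambda-r-\nu^2)$. If $cT\leq2CI$, these inequalities yield $X_t\leq(\lambda+3C)I\leq4CX_t^2/c$, so $X_t\geq x_1$. If $cT>2CI$, then $\pi_t\geq cT/2$ and $X_t\leq(\lambda+3C)cT/(2C)$.
\end{proof}

\begin{remark}\label{rem:bubble}
By Lemma \ref{lem:apriori} the firm pays out at a rate of at least $\delta(1-g)(X-P)^+$. So the expectations of $e^{-rt}X_t$, $e^{-rt}S_t$ and $e^{-rt}B_t$ tend to zero. Definition \ref{def:eq}(3) then shows that $S$ and $B$ are the expected discounted cash flows of the securities. As in the verification argument of \cite{DW}, it also shows that neither the firm nor an individual holder can gain by using their signals differently.
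\end{remark}

\section{Auxiliary problem with block conversion}\label{sec:block}

\subsection{Prices for a fixed threshold}

Suppose that $G$ stays at $g$ until $X$ reaches $b$, and that all the bonds are then converted. The share price should solve $\LL_gS=0$ with $S(0)=0$ and $S(b)=b$, where
\[
\LL_gf=af''+\big(rx-cg-\delta(1-g)f\big)f'-(r-\delta)f .
\]
Note that $\LL_gx=g\varphi(x)$. The constant $\Delta$ of (\ref{eq:Delta}) measures how far $\LL_g$ is from being an exact derivative:
\begin{equation}\label{eq:cons}
\LL_gf=\Big[af'+\big((r-\nu^2)x-cg\big)f-\tfrac12\delta(1-g)f^2\Big]'-\Delta f .
\end{equation}

Given a solution $S$ with $S(0)=0$ and bounded derivative, put $\pi=(x-S)/g$, $B=S+\pi$ and $\mu=rx-cg-\delta(1-g)S$. Then
\begin{equation}\label{eq:piode}
a\pi''+\mu\pi'=r\pi-c+\delta S,\qquad aB''+\mu B'=rB-c .
\end{equation}
Integrating (\ref{eq:cons}) for $f=S$ and for $f=x$, and subtracting, gives
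\begin{equation}\label{eq:piint}
a\pi'+\Big[(r-\nu^2)x-cg-\delta(1-g)\big(x-\tfrac12g\pi\big)\Big]\pi+cx-\tfrac12\delta x^2=\Delta\int_0^x\pi .
\end{equation}
Let $\alpha>1$ be the positive root of $\frac12\nu^2\alpha(\alpha-1)+(r-\delta)\alpha=r$.

The existence part of the next lemma parallels \cite{SPS}. We prove it because we need the dependence on $b$ and $g$.

\begin{lemma}\label{lem:ode}
There are a smooth function $x^*:(0,1)\to(c/\delta,\infty)$ and, for $0<b\leq x^*(g)$, solutions $S_b(\cdot,g)$ of $\LL_gS=0$, $S(0)=0$, $S(b)=b$, with the following properties.

(1) On $(0,b)$ we have $0<S_b<x$, $S_b'>0$, $\pi_b\leq P$ and $B_b\leq P\vee b$. The value $S_b(x,g)$ is strictly decreasing in $b\in[x,x^*(g)]$.

(2) The quantity
\begin{equation}\label{eq:j}
j(b,g):=-a(b)\pi_b'(b,g)=cb-\tfrac12\delta b^2-\Delta\int_0^b\pi_b(x,g)\,dx
\end{equation}
is positive for $b<x^*(g)$. For $b=x^*(g)$ it is zero, and $\pi_b''(b,g)>0$.

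(3) $S_b(x,g)$ is smooth in $(x,b,g)$ for $x>0$, and its first derivatives are locally bounded up to $x=0$. The family extends, with the same regularity, to slightly larger $x$ and $b$. At $b=x^*(g)$ we have $\partial_bS_b\equiv0$.

(4) The equation $az'+(\mu-\nu^2x)z=\Delta\int_0^xz$ has a positive increasing solution on $(0,b]$ for which $\varrho z$ is bounded, where $\varrho(x)=\exp\int_b^x(\mu(y)-\nu^2y)\,dy/a(y)$.

(5) $x^*$ and $j$ extend continuously to $g=0$, with
\[
x^*(0)=\frac{\alpha P}{\alpha-1}>\frac c\delta,\qquad j(b,0)=\tfrac12\nu^2b\big(\alpha P-(\alpha-1)b\big).
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Except where we refer to the extension in (3), we use the following conventions. For $x\geq b$ we set $S_b=B_b=x$. For $b>x^*(g)$ we set $S_b=S_{x^*(g)}$ and $j(b,g)=0$. Then $S_b$ and $j$ are continuous, the left derivative of $S_b$ in $x$ is jointly continuous on $\{0<x\leq b\}$, and
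\begin{equation}\label{eq:slope}
S_b'(b-,g)=1+\frac{g\,j(b,g)}{a(b)}.
\end{equation}

The \emph{block price} is $B_{x^*(g)\wedge K}(\cdot,g)$. It lies between $x$ and $x\vee K$, and it satisfies (\ref{eq:piode}) below the threshold. If $x^*(g)<K$, it is $C^1$, and above the threshold $aB''+\mu B'-rB+c=-(1-g)\varphi<0$. By It\^o's formula, converting at $x^*(g)\wedge K$ and calling at $K$ is therefore a saddle point of the unconstrained game with one holder, and the block price is its value. This is the price in \cite{SPS}, expressed per bond.

\subsection{Dependence of the threshold on the size of the issue}

\begin{theorem}\label{thm:mono}
For every $g\in(0,1)$, the derivative of $x^*$ at $g$ has the sign of $\Delta$. If $\Delta=0$ then $x^*\equiv2c/\delta$.
\end{theorem}

\begin{proof}
The last statement follows from (\ref{eq:j}). Fix $g$, put $b=x^*(g)$ and $\pi=\pi_b$, and use the extension in Lemma \ref{lem:ode}(3). Let $v=\partial_g\pi_b$, with $b$ held fixed. By (\ref{eq:j}), $\partial_bj=-\varphi(b)$ and $\partial_gj=-\Delta\int_0^bv$. Differentiating $j(x^*(g),g)=0$ gives
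\begin{equation}\label{eq:deriv}
\frac{dx^*}{dg}=-\frac{\Delta}{\varphi(b)}\int_0^bv .
\end{equation}
It remains to show that $\int_0^bv<0$.

Define $\mathcal Mf=af''+(\mu-\nu^2x)f'-\Delta f$. Differentiating (\ref{eq:piint}) in $g$ gives
\[
\mathcal M\Big(\int_0^xv\Big)=-Q,\qquad Q=(\delta x-c)\pi+\tfrac12\delta(1-2g)\pi^2=(\delta S-c)\pi+\tfrac12\delta\pi^2 .
\]
On the other hand, (\ref{eq:piode}) and the identity $r-\frac12\Delta=\frac12(\nu^2+\delta)$ give
\begin{align*}
\mathcal M\big(\tfrac12\pi^2\big)&=a(\pi')^2-\nu^2x\pi\pi'+\big(r-\tfrac12\Delta\big)\pi^2+(\delta S-c)\pi\\
&=\tfrac12\nu^2(x\pi'-\pi)^2+Q .
\end{align*}
So $V=\int_0^xv+\frac12\pi^2$ satisfies
\[
\mathcal MV=\tfrac12\nu^2(x\pi'-\pi)^2,\qquad V(0)=0,\qquad V'(b)=0,\qquad V(b)=\int_0^bv .
\]

Take $z$ and $\varrho$ from Lemma \ref{lem:ode}(4), and put $Z=\int_0^xz$. Then $\mathcal MZ=0$, so
\[
\big(\varrho\,(V'Z-Vz)\big)'=\varrho Z\,\frac{(x\pi'-\pi)^2}{x^2}.
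\]
The function differentiated on the left vanishes at $0$, because $Z\leq xz$ and both $\varrho z$ and $V'$ are bounded. The right side is nonnegative, and is not identically zero since $\pi$ is not linear. Integrating over $(0,b)$ gives $-V(b)z(b)>0$.
\end{proof}

\subsection{The run threshold in the case $\Delta>0$}

For $b>c/\delta$ put $h(b,g)=j(b,g)/\varphi(b)$.

\begin{lemma}\label{lem:run}
Suppose $\Delta>0$. Then $h$ is nonincreasing in $b$, and
\begin{equation}\label{eq:run}
g\,\hat x'(g)=h(\hat x(g),g),\qquad \hat x(0+)=x^*(0),
\end{equation}
has a unique solution on $(0,1)$. It is smooth, with $\hat x'>0$ and $x^*(0)<\hat x(g)<x^*(g)$.
\end{lemma}

\begin{proof}
The monotonicity of $h$ follows from (\ref{eq:j}), since $\pi_b$ is nonnegative and increases with $b$. So the distance between two solutions of the differential equation is nonincreasing in $g$, which gives uniqueness.

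The solution started from $x^*(0)$ at $g_0>0$ stays in $[x^*(0),x^*(g)]$, because $x^*$ is increasing and $h=0$ above it. These solutions increase as $g_0\downarrow0$, and their limit solves (\ref{eq:run}). If $\hat x(g)=x^*(g)$ for some $g>0$, then $\hat x'(g)=0<(x^*)'(g)$. This contradicts $\hat x\leq x^*$ to the left of $g$. Hence $\hat x<x^*$, and in this region $h$ is smooth and positive.
\end{proof}

From now on we write
\[
b^*(g)=x^*(g)\quad\mbox{if }\Delta\leq0,\qquad b^*(g)=\hat x(g)\quad\mbox{if }\Delta>0 .
\]

\section{Bounds on the equilibrium prices}\label{sec:bounds}

\subsection{The highest and lowest prices}

Fix $\lambda$. Let $\mathcal K$ be the closure, in $(0,\infty)\times(0,1)\times\mathbb R$, of the union of the supports of $(X_t,G_t,S_t)$ on $\{t<\tau_0\}$, over all $t$ and all equilibria. Its sections are bounded, and are nonempty by Proposition \ref{prop:exist}. Let $\ol S(x,g)$ and $\ul S(x,g)$ be the largest and smallest $s$ with $(x,g,s)\in\mathcal K$, and put
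\[
\ol u=\ol S-x,\qquad \ul u=\ul S-x .
\]
Then $\ol S$ is upper semicontinuous and $\ul S$ is lower semicontinuous. By right continuity, $\ul S(X,G)\leq S\leq\ol S(X,G)$ at all times before default. In particular nobody converts where $\ol u<0$, and every holder with a signal converts where $\ul u>0$. The bounds of Lemma \ref{lem:apriori} pass to $\mathcal K$.

A \emph{test function} $\Phi(x,g)$ is $C^2$ in $x$ and $C^1$ in $g$. Define
\[
\mathcal D^q\Phi=\LL_g\Phi-\lambda qg\,\Phi_g+\lambda\big(S^c(x,g)-\Phi\big)^+ .
\]

\begin{lemma}\label{lem:touch}
Let $\Phi$ be a test function with $\Phi\geq\ol S$ near $(x,g)$ and equality at $(x,g)$. Then $\mathcal D^q\Phi(x,g)\geq0$ for some $q\in H(\ol u(x,g))$. It is enough that $\Phi\geq\ol S$ at the nearby points $(x',g')$ with $g'\leq g$. If $\ol u(x,g)<0$, it is enough that this holds at those with $g'=g$.

The same is true of $\ul S$ and $\ul u$, with $\Phi\leq\ul S$ and $\mathcal D^q\Phi(x,g)\leq0$.
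\end{lemma}

\begin{proof}
Suppose the first claim fails. In any equilibrium, $Z=\Phi(X,G)-S$ is nonnegative while $(X,G)$ is in a small closed ball $N$ about $(x,g)$. Its drift is
\[
a\Phi_{xx}+\big(rX-cG-\delta(1-G)S\big)\Phi_x-\lambda qG\Phi_g-(r-\delta)S+\lambda(S^c-S)^+,
\]
which is bounded on $N$. We have $q\in H(S-X)$, and $H$ has closed graph. So, after shrinking $N$, there is $\eta>0$ such that the drift is at most $-\eta$ whenever $Z\leq\eta$. It is therefore at most $-\eta+\Lambda Z$ on $N$, for some $\Lambda$. If $\tau$ is the first exit from $N$ after $t$, then
\[
Z_t\geq\eta\,\E_t\int_t^{\tau\wedge(t+1)}e^{-\Lambda(s-t)}ds .
\]
The coefficients of $(X,G)$ are bounded on $N$. Hence, when $(X_t,G_t)$ is in the ball of half the radius, the right side exceeds a positive constant which does not depend on the equilibrium. This contradicts $(x,g,\Phi(x,g))\in\mathcal K$.

For the one-sided statement, add $(x'-x)^4+(g'-g)^2+n((g'-g)^+)^2$ to $\Phi$. After the addition of constants tending to zero, these functions touch $\ol S$ from above at points which tend to $(x,g)$ as $n\to\infty$, and the values of $\ol S$ there tend to $\ol S(x,g)$. The last term can only increase $\Phi_g$, so the inequality survives in the limit.

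If $\ol u(x,g)<0$, use $n(g'-g)^2$ as the last term. Then $q=0$ for large $n$, and $\Phi_g$ plays no part. The proof for $\ul S$ is the same with the signs reversed.
\end{proof}

\subsection{Comparison with threshold prices}

\begin{lemma}\label{lem:comp}
Fix $g\in(0,1)$ and $0<b\leq x^*(g)$.

(1) If $b\leq K$, $\ol u(\cdot,g)<0$ on $(0,b)$ and $\ol u(b,g)\leq0$, then $\ol S\leq S_b$ on $(0,b]$.

(2) If $\ul S(b,g)\geq\vartheta b$ with $0<\vartheta\leq1$, then $\ul S\geq\vartheta S_b$ on $(0,b]$.

(3) $\ul S\geq S_{x^*(g)}$ on $(0,\infty)$, and $\ul u(x,g)>0$ for $x>x^*(g)$.

(4) For $x\geq K$, $\liminf_{\lambda\to\infty}\ul u(x,g)\geq0$.
\end{lemma}

\begin{proof}
Write $S=S_b$. The linear part of $\LL_g$ maps $1+\Lambda x$ to $m(x)=\Lambda(\delta x-cg)+\delta-r$. Fix $\Lambda>0$ with $m(0)<0$. Since $SS'>0$ on $(0,b]$, for each $\epsilon>0$ and all small $\eta>0$ we have
\begin{equation}\label{eq:small}
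\eta m<\epsilon\,\delta(1-g)SS'\quad\mbox{on }(0,b].
\end{equation}
If $b=x^*(g)$, this holds on $(0,\infty)$.

(1) Let $\theta$ be the supremum over $(0,b]$ of $\ol S/(S+\eta(1+\Lambda x))$, and suppose $\theta>1+\epsilon$. The supremum is attained at a point of $(0,b)$. There $\Phi=\theta(S+\eta(1+\Lambda x))$ touches $\ol S$ from above, and
\[
\LL_g\Phi\leq\theta\big(\eta m-(\theta-1)\delta(1-g)SS'\big)<0 .
\]
The call term vanishes, because $B_b\leq P\vee b\leq K$ gives $\Phi\geq S\geq S^c$. This contradicts Lemma \ref{lem:touch}. Now let $\eta\downarrow0$ and then $\epsilon\downarrow0$.

(2) Let $\theta$ be the infimum of $\ul S/(S-\eta(1+\Lambda x))$ over the part of $(0,b]$ where the denominator is positive, and suppose $\theta<\vartheta-\epsilon$. As $\ul S\geq\ell$, the infimum is positive and is attained at an interior point. There $\Phi=\theta(S-\eta(1+\Lambda x))$ touches $\ul S$ from below, $\ul u<0$, and
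\[
\LL_g\Phi\geq\theta\big(\LL_gS+(1-\theta)\delta(1-g)SS'-\eta m\big)>0 .
\]
This again contradicts Lemma \ref{lem:touch}, and we conclude as before.

(3) Repeat the proof of (2) on $(0,\infty)$, with $b=x^*(g)$ and $\vartheta=1$. The infimum is attained because $\ul S\geq x-P$. Above $b$ we have $\LL_gS=g\varphi>0$. If the contact is at $b$, replace $S$ by its smooth continuation, which lies below $x$ near $b$ by Lemma \ref{lem:ode}(2). This proves the first claim.

It follows that $\ul u\geq0$ on the open set $\{x>x^*(g)\}$. At a zero of $\ul u$ in this set, $\Phi=x$ would touch $\ul S$ from below with $\mathcal D^q\Phi=g\varphi>0$, which is impossible.

(4) Suppose $\ul u(x,g)<0$. Since $\ul u\geq-P$, for large $n$ the function $\ul u(y,g)+n(y-x)^2$ has a negative minimum at some $y$ with $n(y-x)^2\leq P$. Lemma \ref{lem:touch} gives $\lambda(S^c-\ul S)(y,g)\leq C_n$, with $C_n$ independent of $\lambda$. Hence
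\[
\ul u(x,g)\geq\ul u(y,g)\geq-\frac{g}{1-g}\sqrt{P/n}-\frac{C_n}{\lambda}.
\]
Let $\lambda\to\infty$ and then $n\to\infty$.
\end{proof}

\section{Asymptotics in the Poisson rate $\lambda$}\label{sec:asym}

Lemma \ref{lem:comp} reduces the pricing problem to finding the conversion region. We do this by sliding barriers across the $(x,g)$ plane.

In this section $g$ ranges over an interval $[g_0,g_2]\subset(0,1)$. Apply Lemma \ref{lem:apriori}(2) with some $g'>g_2$. For large $\lambda$,
\begin{equation}\label{eq:apriori}
\ol u\leq Cgx/\lambda,\qquad\mbox{and}\qquad\ol u<0\mbox{ for }x<x_1 .
\end{equation}
Fix $x_3>x_2>\max_{[0,g_2]}x^*$, and a smooth function $\chi\geq0$ which vanishes on $(0,x_2]$ and has $\chi(x_3)>Cx_3$. None of these choices depends on $g_0$.

\subsection{The boundary layer}

Take smooth functions $\beta(g)$, $\kappa(g)>0$ and $A(x,g)\geq0$. Put
\begin{equation}\label{eq:barrier}
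\xi=x-\beta(g),\qquad E=e^{-\lambda\kappa\xi^+},\qquad w^\pm=A(1-E)\pm\chi,\qquad\Phi^\pm=x+w^\pm/\lambda .
\end{equation}

\begin{lemma}\label{lem:layer}
(1) On compact sets, and for $\xi>0$,
\begin{multline}\label{eq:layer}
\LL_g\Phi^\pm-\lambda g\Phi^\pm_g=g\big(\varphi-(1-E)A_g\big)+\lambda A\kappa\big(g\beta'-a(\beta)\kappa\big)E\\
+O\big((A+|A_x|)(1+\lambda\xi)E\big)+O(1/\lambda).
\end{multline}

(2) Let $s_1\neq s_2$ be constants. If $\ol u\leq\min(s_1\xi,s_2\xi)$ at all points $(x',g')$ near $(\beta(g),g)$ with $g'\leq g$, then $\ol u(\beta(g),g)<0$. If $\ul u\geq\max(s_1\xi,s_2\xi)$ at all such points, then $\ul u(\beta(g),g)>0$.
\end{lemma}

\begin{proof}
(1) We have $\LL_gx=g\varphi$, $a(x)=a(\beta)+O(\xi)$, and
\begin{gather*}
w^\pm_x/\lambda=A\kappa E+O(1/\lambda),\qquad w^\pm_{xx}/\lambda=-\lambda A\kappa^2E+2A_x\kappa E+O(1/\lambda),\\
w^\pm_g=(1-E)A_g+\lambda A(\kappa'\xi-\kappa\beta')E .
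\end{gather*}
Substitution gives (\ref{eq:layer}).

(2) Otherwise $x+\frac12(s_1+s_2)\xi-n\xi^2$ touches $\ol S$ from above at $(\beta(g),g)$ for every $n$. For large $n$ this contradicts Lemma \ref{lem:touch}. For $\ul S$ use $+n\xi^2$.
\end{proof}

We shall use (\ref{eq:layer}) when $|A_x|=O(A)$ and $g\beta'-a(\beta)\kappa$ is bounded away from zero. For large $\lambda$, the first error is then at most half the size of the second term if $\xi\leq\lambda^{-1/2}$, and is uniformly small if $\xi\geq\lambda^{-1/2}$.

The barriers explain (\ref{eq:run}). To make both main terms vanish away from and inside the layer, we need $A=g\varphi$ and $a(\beta)\kappa=g\beta'$. To match the slope $A\kappa$ with (\ref{eq:slope}), we need $a(\beta)A\kappa=gj$. Together these say that $g\varphi\beta'=j$.

\subsection{The region without conversion}

\begin{proposition}\label{prop:wait}
Let $\bar g\in(0,1)$ and $0<\bar x<b^*(\bar g)\wedge K$. There is a neighbourhood $U$ of $\bar g$ such that $\ol u<0$ on $(0,\bar x]\times U$ for all large $\lambda$.
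\end{proposition}

\begin{proof}
\emph{Step 1: a path which rises slowly enough.} Choose $g_2>\bar g$ with $\bar x<b^*(g_2)$. Take small $\eta>0$ and $0<g_0<g_1<\bar g$. Put $k=1+\eta$ and $\beta_1=\min_{[0,g_2]}x^*-\eta>c/\delta$. Let $\psi>\varphi^+$ be smooth and equal to $(1+\eta/2)\varphi$ on $[\beta_1,\infty)$, and set
\[
A(x,g)=g\psi(x)+3Cx_3g_0 .
\]
On $[g_0,g_1]$ let $\beta$ rise from $x_1/2$ to $\beta_1$, linearly in $\log g$. On $[g_1,g_2]$ let
\[
\beta=\beta_1\quad\mbox{if }\Delta\leq0,\qquad\beta=\beta_1+k^{-2}\big(\hat x(g)-\hat x(g_1)\big)\quad\mbox{if }\Delta>0 .
\]
Then $\beta<x^*$. By Theorem \ref{thm:mono} and Lemma \ref{lem:run}, we can fix $\eta$ and $g_1$ so small that $\beta(\bar g)>\bar x$. We claim that, for small $g_0$,
\begin{equation}\label{eq:slow}
A(\beta,g)\,\beta'<j(\beta,g)\quad\mbox{on }[g_0,g_2],
\end{equation}
for both one-sided derivatives.

On $[g_0,g_1]$ the ratio $A/g$ is bounded uniformly in $g_0$, and $g\beta'\to0$ as $g_0\to0$. Also $j$ has a positive minimum on $[x_1/2,\beta_1]\times[0,g_2]$, so the claim holds there. On $[g_1,g_2]$ it is clear if $\Delta\leq0$. If $\Delta>0$, then $\beta\leq\hat x$, and $A(\beta,g)\leq kg\varphi(\beta)$ for small $g_0$. So
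\[
A\beta'\leq k^{-1}\varphi(\beta)h(\hat x,g)<\varphi(\beta)h(\beta,g)=j(\beta,g).
\]

Fix such a $g_0$ and replace $\beta$ by $\beta\wedge K$. This preserves (\ref{eq:slow}) and $\beta(\bar g)>\bar x$. By compactness, (\ref{eq:slow}) also holds with $\vartheta j$ in place of $j$, for some $\vartheta\in(0,1)$.

\emph{Step 2: a family of barriers.} For $\theta\in[-3Cx_3,g_2]$ put
\[
\beta_\theta(g)=\beta\big((g\wedge\theta)\vee g_0\big),\qquad A_\theta=A+(g_0-\theta)^+,\qquad\kappa_\theta=\frac{\vartheta g\,j(\beta_\theta,g)}{a(\beta_\theta)A_\theta(\beta_\theta,g)} .
\]
Let $w_\theta$ and $\Phi_\theta$ be the corresponding $w^+$ and $\Phi^+$ in (\ref{eq:barrier}). They are continuous in $(x,g,\theta)$. Their finitely many corners in $g$ are harmless, since Lemma \ref{lem:touch} uses only one side. Uniformly in $g$ and $\theta$, we have the strict inequalities
\begin{equation}\label{eq:upper}
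g\beta_\theta'<a(\beta_\theta)\kappa_\theta,\qquad A_\theta(\beta_\theta,g)\kappa_\theta<\frac{g\,j(\beta_\theta,g)}{a(\beta_\theta)} .
\end{equation}

Moreover $\partial_gA_\theta=\psi>\varphi$. Since $A_\theta$ is bounded away from zero, the term $gE\psi$ in (\ref{eq:layer}) can be included in the first error. So for large $\lambda$ and every $\theta$,
\begin{equation}\label{eq:strictsuper}
\LL_g\Phi_\theta-\lambda g\,\partial_g\Phi_\theta<0\quad\mbox{for }\beta_\theta(g)<x\leq x_3 .
\end{equation}
We also take $\lambda$ so large that $e^{-\lambda\kappa_\theta x_1/2}\leq\frac12$.

\emph{Step 3: sliding.} We show that, for every $\theta$,
\begin{equation}\label{eq:claimU}
\ol u<w_\theta/\lambda\quad\mbox{on }N=[x_1/2,x_3]\times[g_0,g_2].
\end{equation}
By (\ref{eq:apriori}) this holds for $\theta=-3Cx_3$, and it holds for every $\theta$ on the edges $g=g_0$ and $x=x_3$. The set of $\theta$ for which it holds is open, since $\ol u$ is upper semicontinuous. So it suffices to prove it for $\theta$, given that it holds for all smaller values.

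By continuity, $\ol u\leq w_\theta/\lambda$ on $N$. If $x<\beta_\theta(g)$, then $x<\beta_{\theta'}(g)$ for some $\theta'<\theta$, so $\ol u(x,g)<0$. Lemma \ref{lem:comp}(1) now gives $\ol S\leq S_{\beta_\theta(g)}$ on $(0,\beta_\theta(g)]$, for every $g$.

Suppose equality holds in (\ref{eq:claimU}) at $(x,g)$. Then $g>g_0$ and $\beta_\theta(g)\leq x<x_3$. If $x>\beta_\theta(g)$, then $\ol u>0$ there, so $q=1$ and the call term is zero. Lemma \ref{lem:touch} contradicts (\ref{eq:strictsuper}).

If $x=\beta_\theta(g)$, choose $s_2<s_1$ strictly between the two sides of the second inequality in (\ref{eq:upper}). Near this point, $\ol u\leq w_\theta/\lambda\leq s_2\xi$ for $\xi\geq0$. By (\ref{eq:slope}), $\ol u\leq s_1\xi$ for $\xi\leq0$. This contradicts Lemma \ref{lem:layer}(2).

Hence (\ref{eq:claimU}) holds for $\theta=g_2$. With (\ref{eq:apriori}), it gives $\ol u<0$ for $x\leq\beta(g)$. Since $\beta>\bar x$ near $\bar g$, the result follows.
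\end{proof}

\subsection{The conversion region}

\begin{proposition}\label{prop:convert}
Let $\bar g\in(0,1)$ and $\bar x>b^*(\bar g)$. There is a neighbourhood $U$ of $\bar g$ such that $\ul u>0$ on $[\bar x,\infty)\times U$ for all large $\lambda$.
\end{proposition}

\begin{proof}
For $\Delta\leq0$ this follows from Lemma \ref{lem:comp}(3). Suppose $\Delta>0$, and fix $g_2\in(\bar g,1)$.

\emph{Step 1: a family of barriers.} Take $\eta>0$, and put $k=1+\eta$ and $\theta_0=x^*(0)+\eta$. Choose $g_1\in(0,\bar g)$ with $x^*(g_1)<\theta_0$, and put $g_0=(1-1/k)g_1$. For $\theta\geq\theta_0$ define
\[
\beta_\theta=\theta+k^4\big(\hat x(g)-x^*(0)\big),\qquad A=\frac{(g-g_0)\varphi(x)}{k},\qquad\kappa_\theta=\frac{k^3g\,\hat x'(g)}{a(\beta_\theta)} .
\]
We choose $\eta$ so small that $\beta_{\theta_0}(\bar g)<\bar x$. Let $w_\theta$ and $\Phi_\theta$ be the corresponding $w^-$ and $\Phi^-$, and let
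\[
N_\theta=\{(x,g):g_0\leq g\leq g_2,\ \beta_\theta(g)\leq x\leq x_3\}.
\]

On $N_\theta$ we have $|A_x|=O(A)$, $g\beta_\theta'=k\,a(\beta_\theta)\kappa_\theta$ and $\varphi-(1-E)A_g\geq(1-1/k)\varphi(\theta_0)>0$. By (\ref{eq:layer}), for large $\lambda$ and every $\theta$,
\begin{equation}\label{eq:strictsub}
\LL_g\Phi_\theta-\lambda g\,\partial_g\Phi_\theta>0\quad\mbox{for }\beta_\theta(g)<x\leq x_3 .
\end{equation}
If $\beta_\theta(g)\leq x^*(g)$, then $g>g_1$, so $g-g_0\geq g/k$. As $\beta_\theta\geq\hat x$, Lemma \ref{lem:run} gives in this case
\begin{equation}\label{eq:lower}
A(\beta_\theta,g)\kappa_\theta\geq\frac{kg\,\varphi(\beta_\theta)h(\hat x,g)}{a(\beta_\theta)}>\frac{g\,j(\beta_\theta,g)}{a(\beta_\theta)} .
\end{equation}

\emph{Step 2: sliding.} We show that $\ul u>w_\theta/\lambda$ on $N_\theta$ for every $\theta\geq\theta_0$. For $\theta>x_3$ the set is empty. By compactness and lower semicontinuity, the claim for one value implies it for slightly smaller values. So it suffices to prove it for $\theta$, given that it holds for all $\theta'>\theta$.

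By continuity, $\ul u\geq w_\theta/\lambda$ for $\beta_\theta(g)<x\leq x_3$. We also have
\begin{equation}\label{eq:left}
\ul S\geq S_{\beta_\theta(g)}\quad\mbox{on }(0,\beta_\theta(g)].
\end{equation}
Indeed, if $\beta_\theta(g)\geq x^*(g)$ this is Lemma \ref{lem:comp}(3). Otherwise $\ul u(\beta_{\theta'}(g),g)>0$ for $\theta'$ slightly above $\theta$; apply Lemma \ref{lem:comp}(2) and let $\theta'\downarrow\theta$. In particular $\ul u\geq w_\theta/\lambda$ on all of $N_\theta$.

Suppose equality holds at $(x,g)$. If $g=g_0$, or $x=x_3$, or $x=\beta_\theta(g)>x^*(g)$, then $w_\theta\leq0<\ul u$ by Lemma \ref{lem:comp}(3). So these cases do not occur.

If $x>\beta_\theta(g)$, then $\ul u(x,g)>0$, because either $x\leq x_2$ and $w_\theta>0$, or $x>x^*(g)$. So $q=1$, and Lemma \ref{lem:touch} contradicts (\ref{eq:strictsub}).

If $x=\beta_\theta(g)\leq x^*(g)$, choose $s_1<s_2$ strictly between the outer terms of (\ref{eq:lower}). Near this point, $\ul u\geq s_2\xi$ for $\xi\geq0$. By (\ref{eq:left}) and (\ref{eq:slope}), $\ul u\geq s_1\xi$ for $\xi\leq0$. This contradicts Lemma \ref{lem:layer}(2).

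The claim for $\theta_0$ gives $\ul u>0$ for $\beta_{\theta_0}(g)\leq x\leq x_2$, and Lemma \ref{lem:comp}(3) covers $x>x_2$.
\end{proof}

\section{Pricing the callable convertible bond}\label{sec:price}

\begin{theorem}\label{thm:main}
Suppose $P\leq K\leq\infty$, and fix $x>0$ and $g\in(0,1)$.

(1) For each $\lambda$, let $B_0^\lambda$ be the initial bond price in any equilibrium from $(x,g)$. Then
\[
B_0^\lambda\to B_{b^*(g)\wedge K}(x,g)\quad\mbox{in }L^\infty\mbox{ as }\lambda\to\infty .
\]

(2) If $\nu^2+\delta\geq2r$, the limit is the block price. The same is true if $\nu^2+\delta<2r$ and $K\leq\hat x(g)$.

(3) If $\nu^2+\delta<2r$ and $K>\hat x(g)$, the limit is strictly below the block price for every $x<x^*(g)\wedge K$. As a function of $x$ it has right derivative $1$ at $\hat x(g)$, and left derivative
\[
1-\frac{2g(1-g)\big(\delta\hat x(g)-c\big)\hat x'(g)}{\nu^2\hat x(g)^2}<1 .
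\]

(4) Let $N_1\subset\{x<b^*(g)\wedge K\}$ and $N_2\subset\{x>b^*(g)\}$ be compact subsets of $(0,\infty)\times(0,1)$. For all large $\lambda$ and in every equilibrium, $q=0$ at almost all times when $(X,G)\in N_1$, and $q=1$ at almost all times when $(X,G)\in N_2$.
\end{theorem}

\begin{proof}
Put $b=b^*(g)\wedge K$. Since $B_0^\lambda=(x-(1-g)S_0^\lambda)/g$, for (1) it suffices to show that $\ol S(x,g)$ and $\ul S(x,g)$ tend to $S_b(x,g)$.

Let $b'<b$. By Proposition \ref{prop:wait} and Lemma \ref{lem:comp}(1), $\ol S\leq S_{b'}$ on $(0,b']$ for large $\lambda$. By (\ref{eq:apriori}), $\limsup\ol S\leq x$ everywhere. Letting $b'\uparrow b$ gives $\limsup\ol S\leq S_b$.

For the lower bound there are three cases. If $K\leq b^*(g)$, parts (4) and (2) of Lemma \ref{lem:comp} give $\liminf\ul S\geq S_K$. If $K>b^*(g)$ and $\Delta\leq0$, part (3) gives $\ul S\geq S_b$. If $K>b^*(g)$ and $\Delta>0$, take $b'\in(b,x^*(g))$. By Proposition \ref{prop:convert} and Lemma \ref{lem:comp}(2), $\ul S\geq S_{b'}$ on $(0,\infty)$ for large $\lambda$. Letting $b'\downarrow b$ completes the proof of (1).

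Part (2) follows from the definition of $b^*$ and from $\hat x<x^*$. In (3) we have $\hat x(g)<x^*(g)\wedge K$, so the strict inequality follows from Lemma \ref{lem:ode}(1). The derivative is obtained from $B_b=x+(1-g)\pi_b$, (\ref{eq:j}) and (\ref{eq:run}). Part (4) follows from Propositions \ref{prop:wait} and \ref{prop:convert} by compactness.
\end{proof}

Table \ref{table} lists the cases for a non-callable bond.

\begin{table}[ht]
\caption{The limit $\lambda\to\infty$ when $K=\infty$}\label{table}
\centering
\begin{tabular}{llll}
\hline
Parameters & Threshold & Effect of a conversion & Limiting price\\
\hline
$\nu^2+\delta>2r$ & $x^*(g)$ & raises the threshold & block price\\
$\nu^2+\delta=2r$ & $2c/\delta$ & none on the threshold & block price\\
$\nu^2+\delta<2r$ & $\hat x(g)$ & lowers the threshold & lower on $(0,x^*(g))$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
When $\Delta<0$, conversions move the state back towards the region where nobody converts. When $\Delta>0$, they move it deeper into the conversion region. So the block price can fail only in the regime where the bonds do tend to be converted all at once.
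\end{remark}

\begin{remark}
We have not shown that the equilibrium is unique for a fixed $\lambda$, and Theorem \ref{thm:main} does not need this. The theorem does not cover $K<P$, the hybrid priorities $m<1$ of \cite{HLW}, or a finite number of holders.
\end{remark}

\appendix
\section{Proofs}

\emph{Proof of Proposition \ref{prop:exist}.}
We discretise and pass to a weak limit, as is usual for weak solutions of forward--backward equations \cite{AM}. Fix $(x,g)$ and put $\mathcal E_t=\exp(\nu W_t+(r-\frac12\nu^2)t)$. We look for $X=\mathcal EY^+$ and $G=e^\Gamma$.

\emph{Step 1: a discrete scheme.} Take time step $1/n$, and start from $Y_0=x$ and $\Gamma_0=\log g$. For a trial premium $p$ at step $i$, put
\begin{align*}
D_i(p)&=\min\big\{(X_i-G_ip)^+,\ X_i/(1-g),\ n\big\},\\
f_i(p)&=c-\delta D_i(p)-rp+\lambda p^--\lambda\big(p-\pi^c(X_i,G_i)\big)^+,\\
Y_{i+1}&=Y_i-\frac{cG_i+\delta(1-G_i)D_i(p)}{n\mathcal E_{i/n}}-U_i,\qquad
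\Gamma_{i+1}=\Gamma_i-\frac\lambda n\big(np^-\wedge1\big)-U_i' .
\end{align*}
Here the $U_i$ and $U_i'$ are independent and uniform on $[0,n^{-3}]$.

We define $\pi_i\in[-\delta n/\lambda,P]$ by backward induction, as a Borel function of $(\mathcal E_{i/n},Y_i,\Gamma_i)$. Set $\pi_i=0$ if $i\geq n^2$ or $Y_i\leq0$. Otherwise let $\pi_i$ be the largest solution in this interval of
\[
p=\E_i^p[\pi_{i+1}]+f_i(p)/n .
\]
The right side is continuous in $p$, because $\pi_{i+1}$ is bounded and $(U_i,U_i')$ has a density. Also $f_i(P)\leq0\leq f_i(-\delta n/\lambda)$. So a solution exists.

We have $X_i\leq x\mathcal E_{i/n}$ and
\[
\Big(1+\frac{r+\lambda}n\Big)\pi_i^-\leq\E_i[\pi_{i+1}^-]+\frac{\delta X_i}{n(1-g)}.
\]
By induction, for large $n$,
\begin{equation}\label{eq:dom}
-C_0\,\mathcal E_{i/n}\leq\pi_i\leq P,\qquad C_0=\frac{2\delta x}{\lambda(1-g)}.
\end{equation}

\emph{Step 2: the limit.} Interpolate the processes as step functions. By (\ref{eq:dom}), on each bounded interval $\pi$ has expected supremum and conditional variation bounded uniformly in $n$. By the criterion of Meyer and Zheng \cite{MZ}, such a sequence is tight in the space of c\`adl\`ag paths with the topology of convergence in Lebesgue measure. The processes $(W,Y,\Gamma)$ are tight for locally uniform convergence, and the limits of $Y$ and $\Gamma$ are absolutely continuous. Pass to a subsequence and a Skorokhod representation in which $(W,Y,\Gamma)$ converge locally uniformly and $\pi$ converges $dt\otimes d\mathbb P$-almost everywhere.

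In the limit put $S=X-G\pi$, $B=S+\pi$, $D=S^+\wedge\frac{X}{1-g}$ and $q=-\Gamma'/\lambda$. Then $q\in H(-\pi)$ almost everywhere, and $Y'=-(cG+\delta(1-G)D)/\mathcal E<0$. So the default times converge, $\pi$ vanishes from $\tau_0$ on, and Definition \ref{def:eq}(1) holds with dividend $\delta D$ per share.

Use the augmented right-continuous filtration of $(W,Y,\Gamma,\pi)$. By (\ref{eq:dom}) the discrete martingale identities pass to the limit for times outside a null set, and they extend to all times by right continuity. The same applies to the independence of the increments of $W$. Thus $W$ is a Brownian motion, and (\ref{eq:dpi}) holds with $\delta D$ in place of $\delta S$.

\emph{Step 3: removing the truncation.} By It\^o's formula and $q\pi=-\pi^-$, the drifts of $S$ and $B$ before default are
\[
rS-\delta D-\lambda G(\pi-\pi^c)^+\qquad\mbox{and}\qquad rB-c-\lambda\pi^-+\lambda(1-G)(\pi-\pi^c)^+ .
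\]
So $e^{-rt}S_t$ is a supermartingale. It is bounded below by $-Pe^{-rt}$, and hence $S\geq0$. While $B<0$ we then have $\pi\leq B<0$, so the drift of $B$ is at most $(r+\lambda)B$. Stopping when $B$ is first nonnegative, and using $B\geq\pi\geq-C_0\mathcal E$, gives $B_t\geq-C_0\mathcal E_te^{-\lambda(T-t)}$ for all $T>t$. Hence $B\geq0$. It follows that $S\leq X/(1-G)\leq X/(1-g)$, so $D=S$, and we have an equilibrium. $\square$

\medskip

\emph{Proof of Lemma \ref{lem:ode}.}
Put $y=x/(cg)$ and $f(y)=(1-g)S(x)/(cg)$. Then $S=x$ corresponds to $f/y=1-g$. The equation $\LL_gS=0$ and its integrated form become
\begin{gather}
af''+(ry-1-\delta f)f'=(r-\delta)f,\label{eq:f2}\\
af'=\big(1-(r-\nu^2)y+\tfrac12\delta f\big)f+\Delta\int_0^yf,\label{eq:f1}
\end{gather}
where now $a=a(y)$. Neither involves $g$.

\emph{Step 1: a family of solutions.} Let $\omega(y)=y^{2-2r/\nu^2}e^{-2/(\nu^2y)}$, and write $f=\theta\omega v$ with $v(0)=1$. Then (\ref{eq:f1}) reads
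\[
v'=\frac{\theta\delta\omega}{2a}v^2+\frac{\Delta}{a\omega}\int_0^y\omega v .
\]
Both $\omega/a$ and $(a\omega)^{-1}\int_0^y\omega$ are bounded near $0$. The contraction principle gives a local solution, smooth in $\theta\in\mathbb R$, and we continue it using (\ref{eq:f2}). Call the result $f_\theta$, and let $z=\partial_\theta f_\theta$. Then $z\sim\omega$ at $0$.

Choose $y_0$ with $(|r-\nu^2|+|\Delta|)y_0\leq\frac12$ and $\nu^2y_0<1$. For $\theta>0$ the solution is initially increasing. While it increases we have $\int_0^yf\leq yf$, so (\ref{eq:f1}) gives $af'\geq f/2$ on $(0,y_0]$. Hence $(f/y)'>0$ there, as long as the solution exists. Also $\int_0^yf\leq2af$, so $v\geq e^{-2|\Delta|y}$. Thus for large $\theta$ the ratio $f/y$ rises to $1$, and it does so at a point which tends to $0$ as $\theta\to\infty$.

On any interval $(0,y']$ on which $f'>0$, the function $z$ is positive and increasing. To see this, let $J=z'f-zf'$ and $m=\exp\int(ry-1-\delta f)/a$. Then $(mJ)'=\delta mff'z/a$. Moreover $mJ\to0$ at $0$, since $m=O(y^2/\omega)$ and $J=O(\omega^2/y^2)$. So $z/f$ increases while $z>0$, which proves the claim.

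\emph{Step 2: two estimates.} Suppose that $f/y$ first reaches $1-g$ at $y=b/(cg)$. Then $\pi>0$ on $(0,b)$ and $\pi(0)=\pi(b)=0$. The maximum principle in (\ref{eq:piode}) gives $\pi\leq P$ and $B\leq P\vee b$. Equation (\ref{eq:piint}) gives (\ref{eq:j}), and then $j\geq0$ implies
\begin{equation}\label{eq:bbound}
b\leq2(c+|\Delta|P)/\delta .
\end{equation}

If $b\leq c/\delta$, then $a\pi''+\mu\pi'-r\pi<0$ on $(0,b)$, and Hopf's lemma gives $\pi'(b)<0$. So if $\pi'(b)=0$, then $b>c/\delta$ and $a\pi''(b)=\varphi(b)>0$. As $g$ is arbitrary, a first critical point of $f/y$ at any level in $(0,1)$ is a nondegenerate maximum.

\emph{Step 3: shooting.} Let $\Theta_g$ be the set of $\theta>0$ for which $f_\theta/y$ reaches $1-g$ at some $y_\theta$, with $(f_\theta/y)'>0$ on $(0,y_\theta]$. It is open and contains all large $\theta$. Let $(\theta_g,\infty)$ be its unbounded component. There $y_\theta$ is smooth and strictly decreasing, because $z>0$, and it is bounded by (\ref{eq:bbound}). Since $f_\theta/y\to0$ uniformly on bounded intervals as $\theta\to0$, we have $\theta_g>0$.

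Let $y_g$ be the limit of $y_\theta$ as $\theta\downarrow\theta_g$. The solution $f_{\theta_g}$ exists on $(0,y_g]$, because $0\leq f\leq y$ and (\ref{eq:f1}) bounds $f'$. Its ratio $f_{\theta_g}/y$ is nondecreasing there and equals $1-g$ at $y_g$. By Step 2 there is no earlier critical point. As $\theta_g\notin\Theta_g$, the point $y_g$ is critical.

Put $x^*(g)=cgy_g$. The map $\theta\mapsto b=cgy_\theta$ is a decreasing bijection from $[\theta_g,\infty)$ to $(0,x^*(g)]$, and it defines $S_b$. Parts (1) and (2) follow from Step 2 and $z>0$.

For $\theta$ near $\theta_g$, the position and height of the first maximum of $f_\theta/y$ are smooth in $\theta$, and the height has derivative $z/y>0$. For larger $\theta$, the transversal crossing persists under small changes of $g$, uniformly by Step 1 and compactness. So $\theta_g$ and $x^*(g)$ are smooth in $g$.

Part (3) follows from the implicit function theorem applied to $f_\theta(b/(cg))=(1-g)b/(cg)$, since $z>0$. At a tangency it gives $\partial_b\theta=0$. Part (4) follows by differentiating (\ref{eq:f1}) in $\theta$, since $z\sim\omega$ and $\varrho\omega$ is bounded.

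\emph{Step 4: the limit $g\to0$.} Let $g_n\to0$ and $b_n\to b>0$, with $b_n\leq x^*(g_n)$. The functions $\pi_{b_n}$ take values in $[0,P]$ and solve (\ref{eq:piode}). So a subsequence converges in $C^1$ away from $0$, up to the right endpoint. The limit is a bounded solution of
\[
a\pi''+(r-\delta)x\pi'=r\pi-c+\delta x,\qquad\pi(b)=0 .
\]
The only such solution is $P-x+(b-P)(x/b)^\alpha$, which gives the formula for $j(b,0)$.

The values $x^*(g)$ lie between $c/\delta$ and the bound (\ref{eq:bbound}), and every limit point as $g\to0$ is a zero of $j(\cdot,0)$. Hence $x^*(g)\to\alpha P/(\alpha-1)$. This exceeds $c/\delta$, because $r-(r-\delta)\alpha=\frac12\nu^2\alpha(\alpha-1)>0$. $\square$

\end{document}
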